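# From Logit to Probit: The Least Noise That Meets a Disclosure Risk Profile Against Partially Informed Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk profile states how much posterior risk of disclosure an agency accepts at each level of prior risk. Converting it to a privacy budget $\varepsilon$ keeps only its most restrictive point, and releasing $d$ counts then requires error of order $d/\varepsilon$ per count. We ask what the rest of the profile is worth. Suppose the adversary's beliefs about the target's record are at most $e^k$ times a public reference model. For a uniform reference and profiles that tolerate a small absolute increase in risk, the smallest error of any mechanism is asymptotic to $\sqrt d/(2\mu_k)$, with $\mu_k$ explicit. In the simplest case, $\mu_k$ is the smallest permitted change from prior to posterior on the probit scale, whereas $2\varepsilon$ is the same quantity on the logit scale. For the worst reference model and $1\ll k\ll d$, the smallest error is asymptotic to $\sqrt{kd/2}/\varepsilon$. We also determine its order for profiles of any shape. The guarantees hold for every output, with no failure probability.

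## 1 Introduction

Kazan and Reiter [11] propose a way for agencies to choose the budget $\varepsilon$ in differential privacy (DP) [7]. The agency writes down a *risk profile*, which gives the largest acceptable posterior-to-prior ratio at each prior. Every prior implies a largest acceptable budget, and the agency uses the minimum. A central motivation is that agencies can tolerate large ratios when the prior risk is tiny.

Little of this tolerance survives the conversion. Two profiles with the same minimum lead to the same mechanism, however much they differ at small priors. If each individual contributes to $d$ counts, that mechanism must have error of order $d/\varepsilon$ per count [9, 18]. Gaussian noise reduces the order to $\sqrt d$, but its relative disclosure risk is unbounded [4], so the risk bound then holds only with high probability [12].

We ask whether the shape of the profile can buy accuracy when the bound must hold for every output. The answer depends on how much the adversary already knows about the target. We measure this by a number $k$, relative to a public reference model, and leave the adversary's knowledge of everyone else unrestricted. Our contributions are as follows.

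- We find the exact asymptotic error of the best mechanism for a uniform reference model and fixed $k$, for the profiles of [11] that tolerate a small absolute increase in risk (Theorem 1). The error has order $\sqrt d$.
- We give an explicit mechanism for any reference model, with arbitrary dependence among the variables. It is calibrated by a weighted version of the minimization in [11] (Theorem 2).
- We show that, for the worst reference model, this calibration is optimal up to a universal constant for profiles of every shape. For the profiles above and $1\ll k\ll d$, its leading constant is optimal too (Theorem 3). For fixed large $k$, error $O(\sqrt d)$ is possible exactly when the permitted budget at prior $q$ grows at least like $\sqrt{\log(1/q)}$.

Both ingredients are needed. The optimal error remains of order $d/\varepsilon$ if the profile is constant or if the adversary is unrestricted.

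## 2 Background and Motivation

### 2.1 Releasing Many Counts

A population has $N$ individuals. Individual $i$ is either absent from the data ($I_i=0$) or present ($I_i=1$) with a record $Y_i\in\{0,1\}^d$. We write $X_i=\bot$ in the first case and $X_i=Y_i$ in the second. The agency wishes to release the counts $T=\sum_{i:I_i=1}Y_i$.

A *mechanism* is any randomized map from $(X_1,\dots,X_N)$ to an output $T^*\in\mathbb R^d$. It need not be unbiased, additive, or differentially private. Its *error* is the largest value of $(E\|T^*-T\|^2/d)^{1/2}$ over all data sets.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Phi$ is the standard normal distribution function, and $\pi_0$ is the uniform distribution on $\{0,1\}^d$.

### 2.2 Risk Profiles

An adversary with model $\mathcal M$ targets individual $i$ and a set $\mathcal S\subseteq\{0,1\}^d$. Let $\nu$ be the adversary's distribution for $Y_i$ given $I_i=1$, and put
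$$p=P_{\mathcal M}[I_i=1],\qquad q=\nu(\mathcal S),\qquad p,q\in(0,1].$$
A risk profile $r^*$ requires that, for every output $t$,
$$P_{\mathcal M}[Y_i\in\mathcal S,\,I_i=1\mid T^*=t]\le a^*(p,q):=\min\{1,\,pq\,r^*(p,q)\}.\tag{1}$$

Call $(p,q)$ *active* if $a^*(p,q)<1$. At an active pair, define
$$b=\operatorname{logit}a^*(p,q)-\operatorname{logit}(pq),\qquad s=\frac{p(1-q)}{1-pq}.$$
The budget $\varepsilon(p,q)$ of [11, Theorem 2] is the solution of
$$e^{-b}=s\,e^{-2\varepsilon(p,q)}+(1-s)\,e^{-\varepsilon(p,q)}.\tag{2}$$
In particular, $b/2\le\varepsilon(p,q)\le b$. At other pairs we set $\varepsilon(p,q)=\infty$. The recommended budget is $\varepsilon=\inf_{p,q}\varepsilon(p,q)$.

We assume throughout that some pair is active and that $r_0=\inf r^*>1$. Then $0<\varepsilon<\infty$.

**Definition 1 (Margin).** A profile *has a margin* if there is an $m>0$ with $a^*(p,q)\ge\min\{1,pq+m\}$ for all $p,q$.

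The profiles $\max\{\tilde a/(pq),\tilde r\}$ of [11] have a margin. So do their restrictions to a fixed $p$ or $q$, and the difference profile $1+\tilde b/(pq)$. A constant profile does not.

## 3 Theoretical Results

Supporting results appear in Appendix A and proofs in Appendix B. Our first two assumptions are those of [11]. The third involves a public *reference model* $\pi$ on $\{0,1\}^d$ and a number $k\ge0$.

**Assumption 1.** The adversary computes with the actual release mechanism.

**Assumption 2.** Under $\mathcal M$, the state $X_i$ is independent of the other states $X_{-i}$.

**Assumption 3.** The adversary is *$k$-informed*: $\nu(y)\le e^k\pi(y)$ for all $y$.

For example, an adversary who starts from $\pi$ and learns any fact about the target of $\pi$-probability at least $e^{-k}$ is $k$-informed. The agency need not know which fact it is. The data need not follow $\pi$, and the adversary may know $X_{-i}$ exactly. For $\pi=\pi_0$ and $k\ge d$, Assumption 3 is vacuous and we recover the setting of [11].

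A mechanism *meets the profile* if (1) holds for all $i$, $\mathcal S$, $t$ and all adversaries satisfying Assumptions 1–3. Let $\mathcal E_d(\pi,k)$ be the infimum of the errors of such mechanisms, maximized over $N$.

Fix densities for the output laws, and let $\ell(x)$ be the density at $t$ when $X_i=x$ and $X_{-i}$ is held fixed. By Bayes' theorem, (1) at an active pair becomes
$$E_\nu[\ell\mid\mathcal S]\le e^b\big\{s\,E_\nu[\ell\mid\mathcal S^c]+(1-s)\,\ell(\bot)\big\}.\tag{3}$$
The term with $\mathcal S^c$ is omitted when $q=1$. Since (3) is linear in $\ell$, it is preserved by averaging over $X_{-i}$ and by post-processing. Thus a mechanism meets the profile exactly when (3) holds for every fixed $X_{-i}$.

### 3.1 The Exact Error for a Uniform Reference Model

Let $H_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$ for $x\in[0,1]$, and define
$$A_\mu(p,q)=\frac{pe^kH_\mu(qe^{-k})}{pe^kH_\mu(qe^{-k})+pe^kH_{-\mu}((1-q)e^{-k})+1-p}.$$
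This is the largest posterior risk in a one-dimensional problem. There the record is a standard normal variable $G$ under the reference model, its likelihood is $e^{\mu G-\mu^2/2}$, and absence has likelihood one. Put
$$\mu_k=\sup\{\mu\ge0:\ A_\mu(p,q)\le a^*(p,q)\text{ for all }p,q\}.$$

**Theorem 1.** *Suppose the profile has a margin. Fix $k\ge0$, and if $k=0$ suppose that $a^*$ is continuous in $q$. Then $\mu_k\in(0,\infty]$ and*
$$\lim_{d\to\infty}\frac{\mathcal E_d(\pi_0,k)}{\sqrt d}=\frac1{2\mu_k}.$$

### 3.2 A Mechanism for Any Reference Model

The next mechanism adds Gaussian noise and, on average, one heavily weighted fake record. Following Lebeda [14], we encode a record by the unit vector
$$\phi(y)=\frac{(2y-\mathbf 1,\ d^{1/4})}{\sqrt{d+\sqrt d}}\in\mathbb R^{d+1},\qquad\text{so that}\qquad y_j=\frac{\sqrt{d+\sqrt d}}2\big(\phi_j+d^{-1/4}\phi_{d+1}\big).\tag{4}$$

**Definition 2 (Gaussian Mechanism with Fake Records).** Let $0<\mu\le1$ and $\bar\pi=(\pi+\pi_0)/2$. Draw the following independently:

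- a standard normal vector $G\in\mathbb R^{d+1}$;
- a number $L$ with $P[L=l]=2^{-l-1}$ for $l\ge0$;
- records $D_1,D_2,\dots$ from $\bar\pi$;
- weights $J_1,J_2,\dots$ with $P[J_l=j]=P[J_l=-j]=2^{-j-1}$ for $j\ge1$.

Put $Z=\mu^{-1}\big(G+\sum_{l=1}^LJ_l\,\phi(D_l)\big)$. Release the image of $\sum_{i:I_i=1}\phi(Y_i)+Z$ under the linear map in (4).

**Lemma 1.** *Let $f$ be the density of $Z$. For every $z$, every $u\ge0$ and every distribution $\nu'\le e^u\bar\pi$,*
$$\left|\log\frac{E_{\nu'}f(z-\phi(Y))}{f(z)}\right|\le\mu\big(\sqrt{2u}+4\big).$$

Conditioning a $k$-informed adversary on $\mathcal S$ adds $\log(1/q)$ to its information. This suggests the weight
$$w(q)=\min\{d,\ k+\log(1/q)\}.$$

**Theorem 2.** *Let $K=7+\sqrt{2\log\{r_0/(r_0-1)\}}$. For any $d$, $N$, $k$ and $\pi$, the mechanism of Definition 2 meets the profile when*
$$\mu=\min\left\{1,\ \inf_{p,q}\frac{\varepsilon(p,q)}{\sqrt{2w(q)}+K}\right\}.\tag{5}$$
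*It is unbiased, and its error is at most $\sqrt{(\sqrt d+1)^2+24}\,/(2\mu)$.*

### 3.3 Optimality for Profiles of Any Shape

Define
$$\Gamma=\sup_{p,q}\frac{\sqrt{w(q)}}{\varepsilon(p,q)}.$$

**Theorem 3.** *There is a universal constant $c>0$ such that the following hold for every fixed profile.*

*(a) As $\min\{k,d\}\to\infty$, we eventually have*
$$c\,\Gamma\sqrt d\le\mathcal E_d(\pi_0,k)\le\sup_\pi\mathcal E_d(\pi,k)\le(1+o(1))\,\Gamma\sqrt{d/2}.$$

*(b) If the profile has a margin, $k\to\infty$ and $k/d\to0$, then*
$$\mathcal E_d(\pi_0,k)\sim\sup_\pi\mathcal E_d(\pi,k)\sim\frac1\varepsilon\sqrt{\frac{kd}2}.$$

In part (b), $\varepsilon$ is exactly the budget recommended in [11]. That number determines the optimal error, although no $\varepsilon$-DP mechanism attains it.

## 4 Using Risk Profiles for Setting the Noise

**Example 1.** A census agency is concerned only with $p=1$, and takes $\pi=\pi_0$ and $k=0$.

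Since $H_\mu(q)+H_{-\mu}(1-q)=1$, we have $A_\mu(p,q)=pH_\mu(q)$ when $k=0$. The two calibrations are therefore
$$2\varepsilon=\inf_q\{\operatorname{logit}a^*(1,q)-\operatorname{logit}q\},\qquad\mu_0=\inf_q\{\Phi^{-1}(a^*(1,q))-\Phi^{-1}(q)\},$$
with infima over active $q$. For a continuous profile with a margin, the first leads to error of order $d/\varepsilon$ and the second to error $\sqrt d/(2\mu_0)$. Table 1 gives closed forms for three profiles from [11].

| Risk profile | Condition | $\mu_k$ |
|---|---|---|
| $\max\{\tilde a/(pq),\tilde r\}$ | $k=0$ | $\Phi^{-1}(\tilde a)-\Phi^{-1}(\tilde a/\tilde r)$ |
| $1+\tilde b/(pq)$ | $k=0$ | $2\Phi^{-1}((1+\tilde b)/2)$ |
| $\max\{\tilde a/p,\tilde r\}$, imposed only at $q=1$ | $k>\varepsilon=\log\frac{\tilde r-\tilde a}{1-\tilde a}$ | $\Phi^{-1}(e^{\varepsilon-k})-\Phi^{-1}(e^{-k})$ |

*Table 1: Closed forms for the constant in Theorem 1.*

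**Example 2.** An agency releases the counts of $d=10{,}000$ diagnosis codes under the profile $\max\{0.25/(pq),3\}$. It has a public model for the codes. It takes $k=14$, which covers adversaries who know a one-in-a-million fact about the target.

Here $\varepsilon\approx0.65$, and the geometric mechanism with budget $\varepsilon/d$ per count has error about $21{,}800$. Other $\varepsilon$-DP mechanisms improve the constant but not the order in $d$. The infimum in (5) occurs at $(p,q)=(1,1/12)$ and gives $\mu\approx0.048$. The resulting error is about $1{,}060$, for any reference model.

**Example 3.** An agency considers the profiles $r^*(p,q)=\exp\{(1+\log(1/q))^\beta\}$ for $\beta\ge0$, with $k$ large and fixed.

Here $\inf_p\varepsilon(p,q)$ is within a factor of two of $(1+\log(1/q))^\beta$. Every such profile therefore has $\varepsilon\in[1/2,1]$. Yet by Theorem 3(a), the optimal error for the worst reference model has order $d^{\max\{1-\beta,\,1/2\}}$. Every exponent between $1/2$ and $1$ occurs, and the recommended budget does not distinguish among them.

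## 5 Relationship to Prior Work

Risk profiles are due to Kazan and Reiter [11]. Later work treats approximate DP, at the price of a failure probability [12], and posterior-to-posterior odds [15]. These papers translate risk requirements into DP parameters. They do not optimize over all mechanisms that meet the requirement.

Restricting the adversary's prior is an established idea [3, 13]. A constant bound on the posterior-to-prior ratio is a bound on pointwise maximal leakage [16]. The closest work in that setting is by Zhao, Saeidian and Oechtering [20]. They compute the leakage of the Laplace mechanism for linear queries when all prior probabilities are bounded below, and leave optimal mechanisms for future work. For our class of priors, Theorem 3 shows that a constant profile cannot improve on the order $d/\varepsilon$.

For $d$ one-way marginals, the optimal error has order $d/\varepsilon$ under pure DP [9, 18] and $\sqrt{d\log(1/\delta)}/\varepsilon$ under approximate DP, in the usual parameter range [18]. In Theorem 3, the role of $\log(1/\delta)$ is taken by $k+\log(1/q)$, and no outputs are excepted. Pure DP permits smaller error when the set of possible records is small [9, 21]. Our reference model may be supported on all $2^d$ records.

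The curve $H_\mu$ is that of Gaussian DP [5]. Bounds of this kind control reconstruction attacks on average over outputs [1, 10]. Dong, Su and Zhang [6] show that certain log-concave noise distributions behave like Gaussian noise in most directions, and give a Cramér–Rao lower bound for additive noise. Theorem 1 instead concerns the posterior at each output, and its converse covers every mechanism.

Several ingredients of our proofs come from earlier work. Zou [21] obtains pure DP by combining a lower bound on the curvature of a log likelihood with a rare perturbation of the input. Lemma 1 applies that principle to moments under a prior. The noise density proportional to $e^{-2\mu\|z\|}$ is from [9], and reductions to additive noise are known for DP [2]. Our lower bounds use a tracing statistic in the spirit of [8, 17], applied to the release after subtracting everyone else's records.

## 6 Commentary

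The shape of a risk profile can reduce the error by a factor of order $\sqrt d$, provided the agency is willing to bound what adversaries know about the target. Assumption 3 is a real restriction: it excludes an adversary who already holds the target's whole record, unless that record is common under $\pi$. The protection does degrade gradually. Lemma 1 holds for all $u$ at once, and applying it to point masses shows that the mechanism is also DP with budget $\mu(\sqrt{2d}+6)$.

Our lower bounds concern arbitrarily large populations and agencies that protect every set $\mathcal S$, as DP does. Smaller errors may be possible for small populations, for a single $\mathcal S$, or for particular reference models. We have not determined the leading constant for nonuniform $\pi$ at fixed $k$, for profiles without a margin, or for $k$ proportional to $d$.

## Appendix A: Additional Results

The first lemma reduces the lower bounds to additive noise.

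**Lemma 2.** *There is a random vector $Z_0\in\mathbb R^d$ with $E\|Z_0\|^2\le d\,\mathcal E_d(\pi,k)^2$ and the following property. For any $\tau>0$, let $f$ be the density of $Z_0+\tau G$, with $G$ an independent standard normal vector. Then, for every $t$, the function $\ell(y)=f(t-y)$, $\ell(\bot)=f(t)$ satisfies (3) for all $\mathcal S$ and all $k$-informed adversaries.*

For a density $f$ on $\mathbb R^d$ and $u\ge0$, let $\ell_u^+(t)$ and $\ell_u^-(t)$ be the maximum and minimum of $E_\nu f(t-Y)$ over distributions $\nu\le e^u\pi_0$.

**Lemma 3.** *For each $\eta\in(0,1/2]$ there is a $\kappa\in(0,1]$ with the following property. Consider any sequence of $d$, $u$, $x$ and random vectors $Z\in\mathbb R^d$ with densities $f$, such that $u\to\infty$, $u\le\kappa d$, $0<x=o(u)$, and*
$$E\|Z\|^2\le d\sigma^2,\qquad\text{where }\ \sigma=(1-\eta)\sqrt{ud/2}\,/x.$$
*Then there are sets $\Omega$, with $\omega=P[Z\in\Omega]>0$, such that*
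$$\int_\Omega\ell_u^+\ge(1-o(1))e^{(1-\eta)x}\omega,\qquad\int_\Omega\ell_u^-\le(1+o(1))e^{-(1-\eta)x}\omega,\qquad\int_\Omega\ell_0^-\le(1+o(1))\omega.$$

## Appendix B: Proofs

We write $\xi=2y-\mathbf 1\in\{-1,1\}^d$ for the signs of a record. We twice use the following fact. If $f$ is the density of a random vector plus independent $N(0,\tau^2I)$ noise, then $\log f(z)+\|z\|^2/(2\tau^2)$ is convex, because it is the logarithm of a mixture of exponentials of linear functions.

### Proof of Lemma 1

Fix $z$, and let $\rho_\lambda(y)=f(z-\lambda\phi(y))/f(z)$ and $\rho=\rho_1$. Take $j=\max\{1,\lceil\sqrt{2u}\rceil\}$ and $\alpha=j/\mu\ge1$.

Given $L\ge1$, the variable $L-1$ has the law of $L$. Hence $f(z)\ge\frac12Ef(z-J_1\phi(D_1)/\mu)$, which gives $E_{\bar\pi}\rho_{\pm\alpha}\le2^{j+2}$.

For each $y$, the function $g(\lambda)=\log\rho_\lambda(y)+\lambda^2\mu^2/2$ is convex and vanishes at $0$. So $\lambda g(1)\le g(\lambda)$ for $\lambda\ge1$ and for $\lambda\le0$. Taking $\lambda=\pm\alpha$ gives
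$$E_{\nu'}\rho^{\pm\alpha}\le e^u\,e^{\alpha(\alpha+1)\mu^2/2}\,E_{\bar\pi}\rho_{\pm\alpha}\le e^u\,2^{j+2}\,e^{\alpha(\alpha+1)\mu^2/2}.$$
By Jensen's inequality, $(E_{\nu'}\rho^{-\alpha})^{-1/\alpha}\le E_{\nu'}\rho\le(E_{\nu'}\rho^\alpha)^{1/\alpha}$. Therefore
$$|\log E_{\nu'}\rho|\le\mu\left(\frac{u+(j+2)\log2}j+\frac j2+\frac\mu2\right)\le\mu\big(\sqrt{2u}+3\log2+1\big).\qquad\square$$

### Proof of Theorem 2

By (4), the Gaussian part of each released count has variance $(\sqrt d+1)^2/(4\mu^2)$. The fake records contribute mean zero and variance at most $EL\cdot EJ_1^2/\mu^2=6/\mu^2$. This proves the accuracy claims.

It suffices to check (3) before the linear map is applied. Normalize $\ell(\bot)=1$ and fix an active pair. Every distribution is at most $2^{d+1}\bar\pi$, and $\pi\le2\bar\pi$. Hence
$$\nu(\cdot\mid\mathcal S)\le e^{w(q)+1}\bar\pi,\qquad\nu(\cdot\mid\mathcal S^c)\le e^{w(q)+1}\bar\pi/(1-q).$$
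Put $x=\mu(\sqrt{2w(q)}+6)$ and $v=\sqrt{2\log\{1/(1-q)\}}$, with $v=0$ if $q=1$. Lemma 1 gives $E_\nu[\ell\mid\mathcal S]\le e^x$ and $E_\nu[\ell\mid\mathcal S^c]\ge e^{-x-\mu v}$.

Jensen's inequality with weight $se^{-x}/(se^{-x}+1-s)\le s$ gives
$$se^{-x-\mu v}+1-s\ge e^{-\mu sv}(se^{-x}+1-s).$$
With $x'=x+\mu sv$, it follows that
$$\frac{sE_\nu[\ell\mid\mathcal S^c]+1-s}{E_\nu[\ell\mid\mathcal S]}\ge se^{-2x'}+(1-s)e^{-x'}.$$

At an active pair, $pq<1/r_0$, so $1-q\ge s(1-1/r_0)$. Since $s\sqrt{2\log(1/s)}\le1$, we get $sv\le K-6$. Thus $x'\le\mu(\sqrt{2w(q)}+K)\le\varepsilon(p,q)$, and (2) yields (3). $\square$

### Proof of Lemma 2

The quantity $\mathcal E=\mathcal E_d(\pi,k)$ is finite by Theorem 2. For each $N$, take a mechanism that meets the profile with error at most $\mathcal E+1/N$. Draw $X_1,\dots,X_N$ independently and uniformly from the $2^d+1$ states, and put $Z_N=T^*-T$. These vectors are tight. Along a subsequence they converge in law to some $Z_0$ with $E\|Z_0\|^2\le d\mathcal E^2$.

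Let $i$ be a uniform random index, let $T_{-i}$ be the total of the other records, and treat $\bot$ as zero in sums. For bounded continuous $\psi\ge0$, define
$$\ell_N(x)=E[\psi(T^*-T_{-i})\mid X_i=x].$$
Since $X_i$ is independent of $(i,X_{-i})$, this is a mixture of likelihoods with nonnegative weights that do not depend on $x$. It therefore satisfies (3).

Let $F_N(x)$ be the fraction of individuals in state $x$. By the law of large numbers,
$$\ell_N(x)=(2^d+1)\,E[\psi(Z_N+x)F_N(x)]\longrightarrow E\psi(Z_0+x).$$
So the limit satisfies (3) too. Take $\psi$ to be the $N(t,\tau^2I)$ density. $\square$

### Proof of Theorem 1

**Upper bound.** The function $A_\mu(p,q)$ is continuous on $[0,\infty)\times[0,1]^2$, with positive denominator, and $A_0=pq$. The margin therefore gives $\mu_k>0$.

Fix $0<\mu<\mu'<\mu_k$. At each $(p,q)\in[0,1]^2$, either $A_\mu$ is strictly increasing in $\mu$ or it is identically $pq$. So $\max\{A_{\mu'},pq+m\}-A_\mu$ is positive and continuous on the square. Hence there is a $\zeta>0$ with
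$$a^*\ge A_\mu+\zeta\quad\text{at every active pair.}\tag{6}$$

Release $T+Z_1+Z_2+Z_3+W$, where the four noise terms are independent and

- $Z_1$ has density proportional to $e^{-2\mu\|z\|}$;
- $Z_2$ has independent Laplace coordinates of scale $d^{1/4}$;
- $Z_3\sim N(0,d^{3/4}I)$;
- $W$ is a sum of $L$ independent draws from $\pi_0$, where $P[L=l]=(1-\gamma)\gamma^l$ and $\gamma=1-d^{-1/4}$.

The squared error is $(d+1)/(4\mu^2)+O(d^{3/4})$. It remains to show that the profile is met for large $d$.

Let $e^{-h}$ be the density of $Z_1+Z_2+Z_3$. Convolution preserves log-concavity and Lipschitz bounds on log densities. So $h$ is smooth and convex, with
$$\|\nabla h\|\le2\mu,\qquad\|\nabla h\|_\infty\le d^{-1/4},\qquad\nabla^2h\preceq d^{-3/4}I.$$
Fix $z$ and put $\theta=\frac12\nabla h(z-\frac12\mathbf 1)$. Then
$$-h(z-y)=-h(z-\tfrac12\mathbf 1)+\langle\theta,\xi\rangle-R(\xi),$$
where $R$ is convex and $d^{-1/4}$-Lipschitz on $[-1,1]^d$.

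Talagrand's inequality [19] states that a convex $\Lambda$-Lipschitz function of uniform signs differs from its median by more than $x$ with probability at most $4e^{-x^2/(16\Lambda^2)}$. Thus, under $\pi_0$, the centered remainder $R-\operatorname{med}R$ tends to zero in probability and has bounded exponential moments, uniformly in $z$.

Take any sequence of points $z$ as $d\to\infty$, and pass to a subsequence with $\|\theta\|\to\bar\mu\le\mu$. Since $\|\theta\|_\infty\to0$, the sum $\langle\theta,\xi\rangle$ converges in law to $N(0,\bar\mu^2)$, also with bounded exponential moments. So for $\ell(y)=e^{-h(z-y)}$, the variable $\ell/E_{\pi_0}\ell$ converges in law to $e^{\bar\mu G-\bar\mu^2/2}$, and its quantile function converges in $L^1$.

The limiting quantile function has integral $H_{-\bar\mu}(x)$ over $[0,x]$ and $H_{\bar\mu}(x)$ over $[1-x,1]$. It follows that there are $\eta_d\to0$ such that, for all $z$ and all $g:\{0,1\}^d\to[0,1]$ with $E_{\pi_0}g=x$,
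$$(H_{-\mu}(x)-\eta_d)\,E_{\pi_0}\ell\le E_{\pi_0}[g\ell]\le(H_\mu(x)+\eta_d)\,E_{\pi_0}\ell.\tag{7}$$

These inequalities are linear in $\ell$, so they persist after $W$ is added. Because $L$ is geometric, the likelihood of the full mechanism also satisfies $\ell(\bot)\ge\gamma E_{\pi_0}\ell$.

Apply (7) with $g=e^{-k}1_{\mathcal S}\,\nu/\pi_0$ and with $g=e^{-k}1_{\mathcal S^c}\,\nu/\pi_0$. The posterior risk is then at most $A_\mu(p,q)+o(1)$, uniformly over outputs, sets and adversaries. By (6), the profile is met for large $d$. Let $\mu\uparrow\mu_k$.

**Lower bound.** Suppose that $\mathcal E_d(\pi_0,k)\le c_0\sqrt d/2$ along a subsequence, with $c_0<1/\mu_k$. Choose $\mu>\mu_k$ and $c_1$ with $c_0<c_1<1/\mu$. Choose $(p,q)$ with $A_\mu(p,q)>a:=a^*(p,q)$. If $k=0$, then $q<1$, and by continuity we may take $q$ dyadic.

Apply Lemma 2 with $\tau^2=(c_1^2-c_0^2)d/4$. This gives $Z=Z_0+\tau G$ with density $f$ and $E\|Z\|^2\le c_1^2d^2/4$. Let $\chi$ clip each coordinate to $[-d^{3/4},d^{3/4}]$, and define
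$$V(t)=\frac{2\|\chi(t)\|}d,\qquad\operatorname{sc}(t,y)=\frac{\langle\chi(t),\xi\rangle}{\|\chi(t)\|}.$$

Along a further subsequence, $V(Z)$ converges in law to some $V_\infty$ with $EV_\infty^2\le c_1^2$. Given $Z_0$, the events $|Z_j|\ge\tau$ are independent and each has probability at least $0.3$. Hence $V_\infty\ge v_0$ almost surely, where $v_0=\tau/\sqrt d$ is a positive constant.

Let $Y\sim\pi_0$ be independent of $Z$. Only $O_P(\sqrt d)$ coordinates have $|Z_j|>d^{3/4}-1$, and $Y_j\xi_j=Y_j$. Therefore
$$\langle\chi(Z+Y),\xi\rangle=\langle\chi(Z),\xi\rangle+\frac d2+O_P(\sqrt d),\qquad V(Z+Y)=V(Z)+O(d^{-1/2}).$$
The Berry–Esseen theorem, applied conditionally on $Z$, now gives
$$\big(V(Z+Y),\ \operatorname{sc}(Z+Y,Y)\big)\longrightarrow\big(V_\infty,\ G'+1/V_\infty\big)\quad\text{in law},\tag{8}$$
where $G'$ is standard normal and independent of $V_\infty$.

Choose $c_2\in(c_1,1/\mu)$ with $P[V_\infty=c_2]=0$, and let $\Omega=\{t:v_0/2<V(t)<c_2\}$. Then
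$$P[Z\in\Omega]\to\omega:=P[V_\infty<c_2]>0.$$

For $t\in\Omega$, rank the records by $\operatorname{sc}(t,\cdot)$, breaking ties in a fixed order. Let $\mathcal S_t$ contain the top $\lceil qe^{-k}2^d\rceil$ records and $\mathcal B_t$ the bottom $\lceil(1-q)e^{-k}2^d\rceil$. These sets are disjoint for large $d$. The adversary who spreads mass $q$ uniformly on $\mathcal S_t$ and $1-q$ uniformly on $\mathcal B_t$ is $k$-informed.

By Berry–Esseen, the score cutoffs of the two sets tend to $-\Phi^{-1}(qe^{-k})$ and $\Phi^{-1}((1-q)e^{-k})$, uniformly on $\Omega$. So (8) gives
$$\int_\Omega E_{\pi_0}[f(t-Y)1_{\mathcal S_t}(Y)]\,dt=P[Z+Y\in\Omega,\ Y\in\mathcal S_{Z+Y}]\to E\big[H_{1/V_\infty}(qe^{-k});\,V_\infty<c_2\big].$$
This limit is at least $\omega H_\mu(qe^{-k})$. In the same way, the integral for $\mathcal B_t$ has a limit of at most $\omega H_{-\mu}((1-q)e^{-k})$.

Apply (3) at each $t\in\Omega$ with this adversary, integrate over $\Omega$, and pass to the limit. Dividing by $\omega$,
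$$(1-a)\,pe^kH_\mu(qe^{-k})\le a\big\{pe^kH_{-\mu}((1-q)e^{-k})+1-p\big\}.$$
This says that $A_\mu(p,q)\le a$, a contradiction. $\square$

### Proof of Lemma 3

The hypotheses imply $\sigma\to\infty$ and $x/d\to0$. Let $Y\sim\pi_0$ be independent of $Z$, and put $B_r=\{z:\|z\|\le r\sqrt d\}$.

**The set $\Omega$.** Markov's inequality gives $P[Z\in B_{(1+\eta/2)\sigma}]\ge1-(1+\eta/2)^{-2}$. Between the radii $(1+\eta/2)\sigma$ and $(1+\eta)\sigma$ there are $\lfloor\eta\sigma/4\rfloor$ disjoint shells $B_{r+1}\setminus B_{r-1}$. One of them has probability $o(1)$, and we take $\Omega=B_r$ for that shell. Then $P[Z\in B_{r\pm1}]=(1+o(1))\omega$. Since $\|Y\|\le\sqrt d$, the third claim follows.

**Tilted distributions.** Let $M=\sqrt{10/\eta}$, and for real $t$ put
$$\lambda(t)=\frac{2x}d\max\{-M\sigma,\min\{t,M\sigma\}\}.$$
Then $|\lambda|\le\lambda_*:=M\sqrt{2\kappa}$, and we require $\lambda_*\le1/2$. For $z\in B_{r+1}$,
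$$\sum_j\lambda(z_j)^2\le2(1-\eta^2)^2u.\tag{9}$$
For $t\in\mathbb R^d$, define $Q_t^\pm(y)=\prod_j(1\pm\xi_j\lambda(t_j))$. These are probability densities with respect to $\pi_0$.

Fix $z\in B_{r+1}$, and write $\lambda_j=\lambda(z_j)$ and $\Delta_j=\lambda(z_j+1)-\lambda_j\in[0,2x/d]$. Eventually at most $\eta d/2$ coordinates have $|z_j|>M\sigma-1$, and all others have $\Delta_j=2x/d$. Since $E\,Q^\pm_{z+Y}(Y)=\prod_j(1\pm\Delta_j/2)$, we eventually have
$$E\,Q^+_{z+Y}(Y)\ge e^{(1-\eta)x},\qquad E\,Q^-_{z+Y}(Y)\le e^{-(1-\eta)x}.\tag{10}$$

**Truncation.** Under the law on $y$ proportional to $Q^+_{z+y}(y)$, the signs are independent, with means $(2\lambda_j+\Delta_j)/(2+\Delta_j)=\lambda_j+O(x/d)$. A Taylor expansion gives, with universal implied constants,
$$\log Q^+_{z+y}(y)=\sum_j\xi_j\lambda_j-\frac12\sum_j\lambda_j^2+O\Big(\lambda_*\sum_j\lambda_j^2+x\Big).$$
The first sum has mean $\sum_j\lambda_j^2+O(x)$ and variance at most $2u$. Choose $\kappa$ small enough, depending only on $\eta$. Then (9) and Chebyshev's inequality show that, with probability $1-o(1)$ under this law, uniformly in $z$,
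$$\log Q^+_{z+y}(y)\le(1-\eta^2)u+o(u)<u-\log2.$$
The same calculation shows that $Q_t^-\le e^u/2$ with probability $1-o(1)$ under the law $Q_t^-\pi_0$, uniformly in $t\in\Omega$.

**Conclusion.** Let $\tilde Q_t^\pm=Q_t^\pm1\{Q_t^\pm\le e^u/2\}$. Adding a constant of at most one to $\tilde Q_t^+$ gives a probability density bounded by $e^u$. Hence, by (10) and the truncation bound,
$$\int_\Omega\ell_u^+\ge E\big[1_\Omega(Z+Y)\,\tilde Q^+_{Z+Y}(Y)\big]\ge(1-o(1))\,e^{(1-\eta)x}\,P[Z\in B_{r-1}].$$
Normalizing $\tilde Q_t^-$ gives a probability density bounded both by $e^u$ and by $(1+o(1))Q_t^-$. Hence
$$\int_\Omega\ell_u^-\le(1+o(1))\,E\big[1_\Omega(Z+Y)\,Q^-_{Z+Y}(Y)\big]\le(1+o(1))\,e^{-(1-\eta)x}\,P[Z\in B_{r+1}].\qquad\square$$

### Proof of Theorem 3

**Upper bounds.** We have $\Gamma\ge\sqrt{\min\{k,d\}}/\varepsilon\to\infty$. In (5), $1/\mu\le\max\{1,\sqrt2\,\Gamma+K/\varepsilon\}$. So Theorem 2 gives the upper bound in (a).

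With a margin, every active pair has $2\varepsilon(p,q)\ge b\ge\log(1+m/q)$. Thus $\sqrt{\log(1/q)}/\varepsilon(p,q)$ is bounded, and $\Gamma\le\sqrt k/\varepsilon+O(1)$. This gives the upper bound in (b).

**A necessary condition.** Let $f$ be as in Lemma 2 with $\pi=\pi_0$. Suppose $(p,q)$ is active, $k\ge\log2$, and $\log2\le u\le k+\log(1/q)$. Fix $t$, and let $\mathcal S$ be the half of the records with the largest values of $f(t-y)$.

The maximum defining $\ell_u^+(t)$ is attained by some $\nu^+$ supported on $\mathcal S$. The minimum defining $\ell_k^-(t)$ is attained by some $\nu^-$ supported on $\mathcal S^c$. The mixture $q\nu^++(1-q)\nu^-$ is at most $e^k\pi_0$, so (3) gives
$$\ell_u^+(t)\le e^b\{s\,\ell_k^-(t)+(1-s)f(t)\}\quad\text{for all }t.\tag{11}$$
Whenever $\mathcal E_d(\pi_0,k)<\sigma$, we may take $\tau$ in Lemma 2 small enough that $f$ has second moment at most $d\sigma^2$.

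**Lower bound in (a).** Take $\eta=1/2$ and the corresponding $\kappa$ from Lemma 3. For each $(k,d)$, choose $(p,q)$ with $\sqrt{w(q)}/\varepsilon(p,q)\ge\Gamma/2$. Put $u=\kappa w(q)$ and $x=4b$. Then $u\to\infty$, $u\le\kappa d$, and $x\le16\sqrt{w(q)}/\Gamma=o(u)$. Moreover,
$$\sigma=\frac{\sqrt{ud/2}}{8b}\ge c\,\Gamma\sqrt d,\qquad c=\frac{\sqrt{\kappa/2}}{32}.$$

Suppose $\mathcal E_d(\pi_0,k)<\sigma$ along a sequence with $\min\{k,d\}\to\infty$. Integrate (11) over the sets $\Omega$ of Lemma 3, using $\ell_k^-\le\ell_0^-$. We obtain $e^{2b}\le(1+o(1))e^b$. This is impossible, since $b\ge\varepsilon>0$.

**Lower bound in (b).** Fix $\eta\in(0,1/2]$, and choose $(p,q)$ with $\varepsilon(p,q)<\varepsilon':=\varepsilon+\eta$. Put $u=k$ and $x=\varepsilon'/(1-\eta)$. Eventually $u\le\kappa d$.

Suppose $\mathcal E_d(\pi_0,k)<\sigma$ along a subsequence. Integrating (11) over the sets of Lemma 3 and taking limits gives
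$$e^{\varepsilon'}\le e^b\{se^{-\varepsilon'}+1-s\}.$$
By (2), this forces $\varepsilon'\le\varepsilon(p,q)$, a contradiction. So eventually
$$\mathcal E_d(\pi_0,k)\ge\frac{(1-\eta)^2}{\varepsilon+\eta}\sqrt{\frac{kd}2}.$$
Let $\eta\downarrow0$. $\square$

### Derivation of Table 1

For $k=0$ we have $A_\mu=pH_\mu(q)$, so in the first two rows the strictest constraint has $p=1$.

In the first row, the probit gap decreases on $q\le\tilde a/\tilde r$. It increases afterwards because $x\mapsto\Phi^{-1}(e^x)$ is convex, being the inverse of the increasing concave function $\log\Phi$.

In the second row, the constraint is $\max_q\{H_\mu(q)-q\}=2\Phi(\mu/2)-1\le\tilde b$.

In the third row, $s=0$ and $b=\varepsilon(p,1)$. The constraints for all $p$ reduce to $e^kH_\mu(e^{-k})\le e^\varepsilon$, where the value of $\varepsilon$ is from [11]. $\square$
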